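# Nearly equal variance shifts in heteroskedastic SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two shocks in a heteroskedastic structural vector autoregression (HSVAR) appear to have the same variance shift, one can impose the tie and report the resulting identified set. This paper asks whether a researcher who must learn the ties from the data can match an oracle who knows them, while keeping uniform frequentist coverage. The answer depends on the unit in which shocks are measured. If the unit is the geometric mean of the regime standard deviations, weighted by regime length, a simple transformation of unconstrained posterior draws achieves both aims. With any other unit, including the customary first-regime standard deviation, there are ties at which reproducing the oracle's interval drives worst-case coverage to zero. We derive the exact efficiency loss that uniform coverage then requires, and our procedure attains it. We also show that the critical distance for merging estimated shifts is $T^{-1/4}$.

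*Keywords*: Heteroskedastic SVAR, eigenvalue multiplicity, normalization, uniform inference, robust Bayesian approach.

## I. Introduction

A break in volatility identifies a structural shock if no other shock changes its variance in the same proportion. Bacchiocchi, Bastianin, Kitagawa and Mirto (2024, henceforth BBKM) study the case in which some of these proportions are tied. They select a pattern of ties by Bayes factors, impose it on the posterior, and report a robust credible region for the identified set.

A selected tie may hold only approximately. BBKM make no claim of frequentist coverage, but they impose a false tie in a simulation and find coverage close to one. This suggests that a tie merely discards identifying information and is therefore harmless. However, a tie also pools the variances of the shocks involved, and pooling can bias the bounds. We ask when a tie learned from the data can safely be treated as known.

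Our main contribution is to show that this depends on a convention usually regarded as immaterial: the size of a unit shock. Let $\tau$ be the share of the sample in the first regime. Call the normalization *geometric* if a shock with regime standard deviations $\sigma_1,\sigma_2$ is measured in units of $\sigma_1^{\tau}\sigma_2^{1-\tau}$.

Under this normalization, not knowing the ties is asymptotically free. We give a procedure whose coverage is uniform over exact ties, near ties and separated shifts (Theorem 2). At every fixed parameter point, its posterior merges in total variation with that of an oracle who imposes the true ties (Theorem 3). Under any other normalization, no procedure has both properties in general. We obtain a sharp efficiency bound for uniformly valid upper confidence limits at a tie (Theorem 4). The oracle violates this bound, and it follows that selecting a tie by Bayes factors and then imposing it has asymptotic worst-case coverage zero (Corollary 1).

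As a second contribution, we find the large-sample effect of a false tie in closed form (Theorem 1). The true shocks remain in the identified set, but they are rescaled. This explains the favourable simulation of BBKM, and shows that its conclusion is reversed when two shifts in their design are exchanged.

Section II sets up the model and studies false ties. Section III contains the results on inference, Section IV gives a numerical illustration, and Section V concludes. Proofs are in the appendices.

### I.1 Related literature

Identification through heteroskedasticity is developed by Sentana and Fiorentini (2001), Rigobon (2003) and Lanne and Lütkepohl (2008). Milunovich (2026) collects the results on partial identification. Ties can be assessed as in Lütkepohl and Woźniak (2020) or Lütkepohl et al. (2021). The closest paper is BBKM, which builds on Giacomini and Kitagawa (2021).

Rigobon (2003), Sims (2020) and Weiss et al. (2018) give consistency results under misspecified second moments. Theorem 1 concerns a misspecification that destroys point identification. Its equation for the pooled shift is the classical likelihood equation for proportional covariance matrices (see Rao, 1983).

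Valid inference under weak or set identification is available by test inversion (Lewis, 2022) or projection (Gafarov et al., 2025). Our question is whether validity is compatible with matching the oracle. Selecting an identification category with a slowly moving threshold follows Andrews and Cheng (2012). That consistent model selection can destroy uniform coverage is well known (Leeb and Pötscher, 2005). Here we show that the normalization decides whether it does.

Three further ideas are borrowed. Hall et al. (2009) and Szwagier and Pennec (2023) merge close sample eigenvalues. Dunson and Neelon (2003) map unconstrained draws into a constrained model. Paindaveine (2008) shows that the determinant is the only measure of the scale of a scatter matrix that is information-orthogonal to its shape. Lemma 3 below is an analogue of that fact for volatility regimes.

## II. Ties and normalizations: definitions and identification issues

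### II.1 Econometric framework

Let $y_t\in\mathbb R^n$ and $x_t=(1,y_{t-1}',\dots,y_{t-l}')'$, with fixed presample values. Given the past, $y_t\sim N(Bx_t,\Omega_r)$, where $r=1$ for $t\le\lfloor\tau T\rfloor$ and $r=2$ afterwards. The fraction $\tau\in(0,1)$ is known, and we write $\tau_1=\tau$, $\tau_2=1-\tau$.

The reduced form is $\phi=(B,\Omega_1,\Omega_2)$, with $\Omega_r$ positive definite. The variance shifts $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Omega_2\Omega_1^{-1}$. As in BBKM, shocks are labelled by this ranking. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $\rho_i=\log\lambda_i$.

**Definition 1 (Scale normalization).** A normalization is a real-analytic function $w:(0,\infty)\to(0,\infty)$. A unit impulse to shock $i$ has size $w(\lambda_i)^{1/2}$ first-regime standard deviations. The structural parameter $\theta=(B,C,\Lambda)$, with impact matrix $C$, thus determines $\phi(\theta)$ through

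$$\Omega_1=C\,w(\Lambda)^{-1}C',\qquad \Omega_2=C\,\Lambda w(\Lambda)^{-1}C'. \tag{1}$$

The *tilt* of $w$ is

$$\kappa(\lambda)=\frac{\lambda w'(\lambda)}{w(\lambda)}-(1-\tau).$$

The normalization is *geometric* if $\kappa\equiv0$, that is, if $w(\lambda)\propto\lambda^{1-\tau}$.

BBKM use $w=1$, whose tilt is $-(1-\tau)$. The whole-sample standard deviation corresponds to $w(\lambda)=\tau+(1-\tau)\lambda$, whose tilt vanishes only at $\lambda=1$.

The object of interest is the response to shock $j$,

$$\eta(\theta)=\psi(B)'Ce_j,$$

where $\psi(B)'$ is a row of a moving-average coefficient matrix, possibly cumulated. The sign normalization and any further restrictions are written $(B,C)\in\mathcal A$.

A *pattern* $P$ is a partition of $\{1,\dots,n\}$ into $k$ blocks $b$ of consecutive indices, with sizes $m_b$. Let $\Phi_P^+$ be the open set of reduced forms whose shifts differ across blocks. Let $\Phi_P\subset\Phi_P^+$ contain those whose shifts are also equal within blocks.

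Write $C_b$ for the columns of $C$ in block $b$. On $\Phi_P^+$, the matrix $S_b(\phi)=C_bC_b'$ is the same for every solution $C$ of (1). Define $\ell_P(\phi)$ and $u_P(\phi)$ as the infimum and supremum of

$$\big\{\psi(B)'\tilde Ce_j:\ \tilde C_b\tilde C_b'=S_b(\phi)\text{ for all }b,\ (B,\tilde C)\in\mathcal A\big\}. \tag{2}$$

On $\Phi_P$, (2) is the identified set of BBKM. For the block $b$ containing $j$,

$$u_P(\phi)\le\bar u(\phi)\equiv\big(\psi(B)'S_b(\phi)\psi(B)\big)^{1/2}. \tag{3}$$

### II.2 The identified set under a false tie

Let $D(\tilde\phi)$ be the limiting Kullback–Leibler divergence per observation from the true reduced form to $\tilde\phi$.

**Theorem 1 (Effect of a false tie).** *Let $B$ be stable and $\phi(\theta)\in\Phi_P^+$. Then $D$ has a unique minimizer $\phi^*$ over $\Phi_P$. It has the true coefficients $B$, and its shift $\lambda_b^*$ in block $b$ solves*

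$$\sum_{i\in b}\frac1{\tau+(1-\tau)\lambda_i/\lambda_b^*}=m_b. \tag{4}$$

*One of its impact matrices is $C\,\mathrm{diag}(\delta_1,\dots,\delta_n)$, where $\delta_i>0$ and*

$$\delta_i^2=\Big(\tau+(1-\tau)\frac{\lambda_i}{\lambda_b^*}\Big)\frac{w(\lambda_b^*)}{w(\lambda_i)},\qquad i\in b. \tag{5}$$

*Under the geometric normalization, $\delta_i\ge1$ for every $i$ and $\sum_i\log\delta_i=D(\phi^*)$.*

*Proof.* In Appendix B.

However false the tie, the rescaled true shocks remain available. They satisfy every zero or sign restriction that the true shocks satisfy.

**Remark 1.** With $x_i=\log(\lambda_i/\lambda_b^*)$, Eq. (5) gives

$$\log\delta_i=-\tfrac12\kappa(\lambda_b^*)\,x_i+O(x_i^2).$$

The $x_i$ take both signs in a falsely tied block. A nonzero tilt therefore shrinks some shock at first order, and its true response can exceed the bound $\bar u(\phi^*)$. Under the geometric normalization, the distortion is of second order and no shock is ever shrunk.

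## III. Inference with ties learned from the data

We use two posteriors. The *unconstrained posterior* comes from a prior on all reduced forms. The *tied posterior* comes from a prior on $\Phi_P$, which is a smooth manifold by Lemma 3. The oracle uses the tied posterior for the true pattern.

**Assumption 1.** These priors are proper. Their densities, on their respective spaces, are continuous and positive wherever $B$ is stable.

As in BBKM, draws for which (2) is empty are discarded when bounds are summarized. A robust credible region of level $1-\alpha$ is an interval that contains $[\ell_P,u_P]$ with posterior probability at least $1-\alpha$.

### III.1 Computing the interval

For $\phi\in\Phi_P^+$, solve (1), keep $B$ and $C$, and replace each $\lambda_i$ by the geometric mean of the shifts in its block. Call the resulting reduced form $\Pi_P(\phi)\in\Phi_P$. Its identified set is the set (2) evaluated at $\phi$. Fix thresholds $a_T\to0$ with $\sqrt T a_T\to\infty$.

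**Algorithm 1.**

- **(Step 1)** Draw $\phi$ from the unconstrained posterior. Compute the log shifts $\hat\rho_i$ of the unconstrained maximum likelihood estimate $\hat\phi$.
- **(Step 2)** For each $a\in[a_T,2a_T]$, form the pattern that separates $i$ from $i+1$ exactly when $\hat\rho_i-\hat\rho_{i+1}>a$. At most $n$ patterns arise.
- **(Step 3)** For each such pattern $P$, replace every draw by $\Pi_P(\phi)$ and compute $\ell_P$ and $u_P$.
- **(Step 4)** For each pattern, take the interval from the $\alpha/2$ quantile of $\ell_P$ to the $1-\alpha/2$ quantile of $u_P$, or the empty set if all draws are discarded. Report the convex hull $CI_T$ of these intervals.

BBKM note the lack of a reduced-form sampler for covariance matrices with tied shifts. Algorithm 1 needs only standard unconstrained draws.

### III.2 Uniform coverage

Call $\theta$ *regular* if $B$ is stable, $\psi(B)\ne0$, and $(B,C)$ lies in the interior of $\mathcal A$. Throughout, $\Theta$ is a compact set of regular points. No condition is placed on the gaps between shifts.

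**Definition 2 (Extremal tie).** A regular point $\theta_0$ is an extremal tie if shock $j$ belongs to a tied block $b$ of size $m\ge2$, if $\eta_0\equiv\eta(\theta_0)>0$, and if $\psi(B_0)'C_0e_i=0$ for the other $i\in b$.

At an extremal tie, shock $j$ is the only member of its block that moves the variable at the chosen horizon, as in a recursive scheme. Every tied reduced form with $\bar u>0$ has such a rotation. The definition asks that this rotation satisfy the restrictions strictly.

**Theorem 2 (Uniform coverage and the merging threshold).** *Let $w$ be any normalization.*

*(a) If $T^{1/4}a_T\to\infty$, then*

$$\liminf_{T\to\infty}\ \inf_{\theta\in\Theta}\ \mathbb P_\theta\big(\eta(\theta)\in CI_T\big)\ge1-\alpha,$$

*and each endpoint is a uniformly valid one-sided limit of asymptotic level $1-\alpha/2$.*

*(b) If $T^{1/4}a_T\to0$ and $\Theta$ contains all parameter points near some extremal tie, then $\inf_{\Theta}\mathbb P_\theta(\eta(\theta)\in CI_T)\to0$.*

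*Proof.* In Appendix B.

A gap $\Delta$ is detectable once $\sqrt T\Delta$ is large. The estimated rotation then has an error of order $1/(\sqrt T\Delta)$. Near an extremal tie, the square of this error biases the response, and the bias is negligible only if $\Delta\gg T^{-1/4}$. The algorithm must therefore merge some shifts that are detectably different.

**Remark 2.** To allow zero restrictions or binding sign restrictions, replace $\mathcal A$ in Step 3 by its $T^{-1/4}$-neighbourhood. Part (a) then holds without requiring $(B,C)$ to be interior to $\mathcal A$, by the first relation in (11) below. Bounds determined by the restrictions become wider.

### III.3 Comparison with the oracle

**Theorem 3 (Oracle equivalence).** *Let the data be generated by $\phi_0\in\Phi_P$, with $B_0$ stable. With probability tending to one, Step 2 returns only $P$. The total variation distance between the law of the draws $\Pi_P(\phi)$ and the tied posterior tends to zero in probability if and only if $\kappa$ vanishes at every repeated shift of $\phi_0$.*

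*Proof.* In Appendix B.

Under the geometric normalization, Algorithm 1 is thus uniformly valid and equivalent to the oracle at every fixed point. Neither result requires the identified set to be convex or its bounds to be differentiable.

The next theorem shows that the failure under other normalizations is shared by all procedures. Let $F$ be the standard normal distribution function and $z_p=F^{-1}(p)$.

**Theorem 4 (The cost of not knowing a tie).** *Let $\Theta$ contain all parameter points near an extremal tie $\theta_0$ with pattern $P$. Let $\kappa$ be the tilt at the shift of shock $j$. Suppose that $j$ is last in its block if $\kappa<0$, and first if $\kappa>0$. There are constants $\sigma_0,\sigma>0$ with*

$$\sigma^2=\sigma_0^2+\Big(1-\frac1m\Big)\frac{\kappa^2\eta_0^2}{2\tau(1-\tau)} \tag{6}$$

*such that the following hold for all $p\in(0,1)$ and $x>0$.*

*(a) The $p$-quantile $U_T^0$ of $u_P$ under the tied posterior satisfies*

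$$\mathbb P_{\theta_0}\big(U_T^0\le\eta_0+x/\sqrt T\big)\to F(x/\sigma_0-z_p).$$

*(b) Every statistic $U_T$ with $\liminf_T\inf_\Theta\mathbb P_\theta(\eta(\theta)\le U_T)\ge p$ satisfies*

$$\limsup_T\ \mathbb P_{\theta_0}\big(U_T\le\eta_0+x/\sqrt T\big)\le F(x/\sigma-z_p).$$

*(c) If $T^{1/4}a_T\to\infty$, the upper endpoint of $CI_T$ attains the bound in (b), with $p=1-\alpha/2$.*

*Proof.* In Appendix B.

With $w=1$, the theorem applies to every $j\ge2$, since such a shock can be the last of a tied block.

**Corollary 1 (Imposing a selected tie).** *In the setting of Theorem 4, let $\kappa\neq0$.*

*(a) Suppose that, for some fixed $p$, the upper endpoint of an interval $I_T$ is at most $U_T^0$ with $\mathbb P_{\theta_0}$-probability tending to one. Then*

$$\liminf_T\ \inf_{\theta\in\Theta}\ \mathbb P_\theta\big(\eta(\theta)\in I_T\big)=0.$$

*(b) Give the unrestricted model a proper prior on $\theta$ with locally bounded density, which charges every neighbourhood of $\phi(\theta_0)$. Among candidate patterns that include $P$, select the most restricted one whose log Bayes factor against this model exceeds $-5$, as in BBKM. Then (a) applies to the equal-tailed interval computed from the selected tied posterior. It also applies to the shortest robust credible region if $\ell_P$ is Lipschitz on $\Phi_P$ near $\phi(\theta_0)$.*

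*Proof.* In Appendix B.

## IV. Numerical illustration

The misspecification experiment of BBKM has $\tau=0.435$ and shifts $(4.62,\,0.48,\,0.26)$, and it ties the last two. Eq. (4) gives $\lambda^*=0.351$. With $w=1$, the scale factors of the two tied shocks are $1.099$ and $0.924$. Under the geometric normalization, both are $1.006$. BBKM report responses only to the shock with shift $0.48$, which is the inflated one.

Their published coefficients imply that this shock moves the second variable by $26.50$ on impact, while the other tied shock moves it by $0.93$. Table 1 compares the first response with the limiting bound $\bar u(\phi^*)$. It also shows the effect of exchanging the two shifts while keeping the first-regime responses fixed.

**Table 1.** True impact response and limiting upper bound under the false tie

| Shift of the shock | $w=1$: truth | $w=1$: bound | Geometric: truth | Geometric: bound |
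|---|---|---|---|---|
| 0.48 (as in BBKM) | 26.50 | 29.13 | 21.54 | 21.68 |
| 0.26 (exchanged) | 26.50 | **24.50** | 18.11 | 18.23 |

*Notes*: Entries are computed from Eqs. (3)–(5). No simulation is involved.

The tied posterior concentrates at $\phi^*$ by Lemma 1(iv). After the exchange, with $w=1$, the coverage of the equal-tailed interval under the forced tie therefore tends to zero.

To gauge the size of (6), take an impact response in a bivariate model whose two shocks are tied, with $w=1$. Then $\bar u^2$ is a diagonal entry of $\Omega_1$, so $\sigma^2=\eta_0^2/(2\tau)$ and $\sigma/\sigma_0=\{2/(1+\tau)\}^{1/2}$. At $\tau=0.435$, uniform validity requires a margin above the identified set that is 18% larger than the oracle's.

## V. Conclusion

A false tie preserves the directions of the structural shocks and distorts their scale. Measuring shocks by the length-weighted geometric mean of their standard deviations removes this distortion to first order. It is the only normalization under which one can always match an oracle who knows the ties without losing uniform coverage. For other normalizations, Algorithm 1 remains valid and attains the efficiency bound of Theorem 4.

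The results are asymptotic and concern the Gaussian model with one known break. The finite-sample choice of $a_T$ and the extension to more regimes are left open.

## References

Andrews, D. W. K. and X. Cheng (2012): "Estimation and inference with weak, semi-strong, and strong identification," *Econometrica*, 80.

Bacchiocchi, E., A. Bastianin, T. Kitagawa and E. Mirto (2024): "Partially identified heteroskedastic SVARs," arXiv:2403.06879.

Dunson, D. B. and B. Neelon (2003): "Bayesian inference on order-constrained parameters in generalized linear models," *Biometrics*, 59.

Gafarov, B., M. Meier and J. L. Montiel Olea (2025): "Projection inference for set-identified SVARs," arXiv:2504.14106.

Giacomini, R. and T. Kitagawa (2021): "Robust Bayesian inference for set-identified models," *Econometrica*, 89.

Hall, P., Y. K. Lee, B. U. Park and D. Paul (2009): "Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues," *Bernoulli*, 15.

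Lanne, M. and H. Lütkepohl (2008): "Identifying monetary policy shocks via changes in volatility," *Journal of Money, Credit and Banking*, 40.

Leeb, H. and B. M. Pötscher (2005): "Model selection and inference: facts and fiction," *Econometric Theory*, 21.

Lewis, D. J. (2022): "Robust inference in models identified via heteroskedasticity," *Review of Economics and Statistics*, 104.

Lütkepohl, H., M. Meitz, A. Netšunajev and P. Saikkonen (2021): "Testing identification via heteroskedasticity in structural vector autoregressive models," *Econometrics Journal*, 24.

Lütkepohl, H. and T. Woźniak (2020): "Bayesian inference for structural vector autoregressions identified by Markov-switching heteroskedasticity," *Journal of Economic Dynamics and Control*, 113.

Milunovich, G. (2026): "Identification through heteroskedasticity in one lemma," arXiv:2610.41361.

Olschowka, M. and A. Neumaier (1996): "A new pivoting strategy for Gaussian elimination," *Linear Algebra and its Applications*, 240.

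Paindaveine, D. (2008): "A canonical definition of shape," *Statistics and Probability Letters*, 78.

Rao, C. R. (1983): "Likelihood ratio tests for relationships between two covariance matrices," in *Studies in Econometrics, Time Series, and Multivariate Statistics*, Academic Press.

Rigobon, R. (2003): "Identification through heteroskedasticity," *Review of Economics and Statistics*, 85.

Sentana, E. and G. Fiorentini (2001): "Identification, estimation and testing of conditionally heteroskedastic factor models," *Journal of Econometrics*, 102.

Sims, C. A. (2020): "SVAR identification through heteroskedasticity with misspecified regimes," manuscript, Princeton University.

Szwagier, T. and X. Pennec (2023): "The curse of isotropy: from principal components to principal subspaces," arXiv:2307.15348.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

Weiss, A., A. Yeredor, S. A. Cheema and M. Haardt (2018): "On consistency and asymptotic uniqueness in quasi-maximum likelihood blind separation of temporally-diverse sources," *Proceedings of ICASSP*.

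## Appendix A. Preliminary results

Positive constants $c$ and $K$ may change from line to line. Put $s_1=-(1-\tau)$ and $s_2=\tau$, so that $\tau_1s_1+\tau_2s_2=0$ and $s_2-s_1=1$. With $R=\mathrm{diag}(\rho_i)$, Eq. (1) is equivalent to

$$\Omega_r=Ge^{s_rR}G',\qquad C=G\,\omega(R)^{1/2},\qquad \omega(\rho)=w(e^\rho)e^{-(1-\tau)\rho}. \tag{7}$$

Here $G$ is the impact matrix under the geometric normalization, and $\omega'(\rho)/\omega(\rho)=\kappa(e^\rho)$.

Let $V_r$ be the stationary second moment of $x_t$ in regime $r$, which is positive definite. Then

$$2D(\tilde\phi)=\sum_r\tau_r\Big[\mathrm{tr}\,\tilde\Omega_r^{-1}\Omega_r-\log\det\tilde\Omega_r^{-1}\Omega_r-n+\mathrm{tr}\,\tilde\Omega_r^{-1}(\tilde B-B)V_r(\tilde B-B)'\Big]. \tag{8}$$

The Hessian of $D$ at the truth is the information matrix $J$. It is positive definite and block diagonal between $B$ and $(\Omega_1,\Omega_2)$. A covariance direction has squared $J$-length $\frac12\sum_r\tau_r\mathrm{tr}\big[(\Omega_r^{-1}\dot\Omega_r)^2\big]$.

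The first lemma collects standard facts about the log-likelihood $L_T$.

**Lemma 1 (Reduced-form asymptotics).** *Let the data be generated by $\phi_T\to\phi_0$, with $B_0$ stable.*

*(i) $\sqrt T(\hat\phi-\phi_T)\Rightarrow N(0,J^{-1})$, and the model is locally asymptotically normal at $\phi_0$.*

*(ii) With probability tending to one, $L_T(\hat\phi)-L_T(\phi)\ge cT\min(\|\phi-\hat\phi\|^2,1)$ for all $\phi$.*

*(iii) In any smooth local coordinates, the unconstrained posterior is within $o_p(1)$ of $N(\hat\phi,(TJ)^{-1})$ in total variation. If $\phi_T=\phi_0\in\Phi_P$ and $\Phi_P=\{\zeta=0\}$ in coordinates $(\xi,\zeta)$, the tied posterior is within $o_p(1)$ of this normal law conditioned on $\zeta=0$.*

*(iv) If $\phi_T=\phi_0\in\Phi_P^+$, the tied posterior concentrates at the point $\phi^*$ of Theorem 1.*

*Proof.* Let $M_r$ be $T^{-1}$ times the sum of $(y_t',x_t')'(y_t',x_t')$ over regime $r$, and let $\tau_{rT}$ be the regime's sample share. Up to a constant,

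$$-\frac2TL_T(\phi)=\sum_r\Big[\tau_{rT}\log\det\Omega_r+\mathrm{tr}\,\Omega_r^{-1}(I,-B)M_r(I,-B)'\Big].$$

By stability, each $M_r$ converges in probability to a positive definite matrix. Hence $-L_T/T$ converges to $D$ plus a constant, locally uniformly and together with its derivatives.

Suppose $M_r\succeq cI$, and put $W=I+BB'$ and $X_r=W^{-1/2}\Omega_rW^{-1/2}$. The $r$-th term is at least

$$\tau_{rT}\log\det W+\tau_{rT}\log\det X_r+c\,\mathrm{tr}X_r^{-1}.$$

The sum of these bounds diverges as $\phi$ leaves compact sets, uniformly for large $T$. Since $D$ has a unique and nondegenerate minimum at $\phi_0$, consistency and (ii) follow.

The score at $\phi_T$ is a martingale whose increments have bounded fourth moments. The martingale central limit theorem and a Taylor expansion give (i).

For (iii), expand $L_T$ to second order on $T^{-1/2}$-neighbourhoods and use dominated convergence. Part (ii) supplies the dominating function near $\phi_0$. Since the prior is proper, it also makes the remaining mass exponentially small.

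Part (iv) follows from the same convergence and divergence, because the proof of Theorem 1 shows that $\phi^*$ is the unique minimizer of $D$ on the closure of $\Phi_P$. ∎

**Lemma 2 (A smooth choice of impact matrix).** *There are $\varepsilon,K>0$, depending only on $\Theta$ and $w$, with the following property. Let $\theta\in\Theta$ and $a\in(0,1]$, and suppose that $\rho_i-\rho_{i+1}\ge a$ wherever $P$ separates $i$ from $i+1$. Let $A_b$ denote the rows of $C^{-1}$ in block $b$. Then the ball $\|\phi-\phi(\theta)\|<\varepsilon a$ lies in $\Phi_P^+$. On it, the matrix $\tilde C(\phi)$ with blocks*

$$\tilde C_b(\phi)=S_b(\phi)A_b'\big(A_bS_b(\phi)A_b'\big)^{-1/2}$$

*is smooth and satisfies $\tilde C_b\tilde C_b'=S_b$. The first and second derivatives of $S_b$ and $\tilde C$ are bounded by $K/a$ and $K/a^2$.*

*If $\phi$ has an impact matrix $C^\dagger$ for which every $A_bC_b^\dagger$ is symmetric positive definite, then $\tilde C(\phi)=C^\dagger$. In particular, $\tilde C(\phi(\theta))=C$.*

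*Proof.* Let $\Gamma_b$ be the boundary of the union of the discs of radius $\varepsilon_1a$ around the shifts of $\theta$ in block $b$. For small $\varepsilon_1$, discs from different blocks are disjoint. All discs lie in a fixed complex domain on which $w$ is holomorphic and bounded.

At $\phi(\theta)$, the matrix $N=\Omega_2\Omega_1^{-1}$ equals $C\Lambda C^{-1}$, so $(zI-N)^{-1}=O(1/a)$ on $\Gamma_b$. For small $\varepsilon$, a Neumann series extends this bound to the whole ball. No eigenvalue therefore crosses a contour, and (1) gives

$$S_b(\phi)=\frac1{2\pi\mathrm i}\oint_{\Gamma_b}w(z)(zI-N)^{-1}\,dz\ \Omega_1. \tag{9}$$

The contour has length $O(a)$, and each differentiation adds at most one resolvent. This proves the bounds for $S_b$. It also shows that $A_bS_bA_b'=I+O(\varepsilon)$, so the chain rule gives the bounds for $\tilde C$.

Finally, let $C^\dagger$ be any impact matrix of $\phi$ and put $X=A_bC_b^\dagger$. Then $\tilde C_b=C_b^\dagger\,X'(XX')^{-1/2}$. The factor $X'(XX')^{-1/2}$ is orthogonal, and it equals $I$ when $X$ is symmetric positive definite. ∎

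Now fix $\phi_0\in\Phi_P$, written as in (7). Represent a tangent vector by $(\dot B,H_1,H_2)$, where $\dot\Omega_r=Ge^{s_rR/2}H_re^{s_rR/2}G'$. The covariance part has squared length $\frac12\sum_r\tau_r\mathrm{tr}H_r^2$. Let $\mathcal Z$ be the space of symmetric block-diagonal matrices whose blocks $Z_b$ have zero trace. Let $\kappa_b$ be the tilt at the shift of block $b$.

**Lemma 3 (Geometry at a tie).** *The map $\Pi_P$ is smooth and $\Phi_P$ is a submanifold. At $\phi_0$:*

*(i) the tangent space $\mathcal T$ of $\Phi_P$ consists of the vectors for which every diagonal block of $H_2-H_1$ is a multiple of the identity;*

*(ii) its $J$-orthogonal complement is $\mathcal T^\perp=\{(0,s_1Z,s_2Z):Z\in\mathcal Z\}$, on which the squared length is $\frac12\tau(1-\tau)\mathrm{tr}Z^2$;*

*(iii) the kernel $\mathcal K$ of the derivative of $\Pi_P$ consists of the vectors with $\dot B=0$ and $H_r$ block diagonal with blocks $(s_r-\kappa_b)Z_b$, for $Z\in\mathcal Z$.*

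*Hence $\mathcal K=\mathcal T^\perp$ if and only if $\kappa_b=0$ whenever $m_b\ge2$.*

*Proof.* The point $\Pi_P(\phi)$ is a smooth function of $B$, the matrices $S_b$ and the sums $\sum_{i\in b}\rho_i$. Each sum is the trace of the contour integral in (9) with $\log z$ in place of $w(z)$, so $\Pi_P$ is smooth. It is also idempotent. Its image $\Phi_P$ is therefore a submanifold, and the whole tangent space is $\mathcal T\oplus\mathcal K$.

For a matrix $E$ and a symmetric block-diagonal $Z$, consider the curve

$$B(t)=B_0+t\dot B,\qquad \Omega_r(t)=G(I+tE)\,e^{s_r(R+tZ)}(I+tE)'G'. \tag{10}$$

Its $H_r$ has diagonal blocks $E_{bb}+E_{bb}'+s_rZ_b$. For $i,i'$ in different blocks, put $x=\rho_{i'}-\rho_i\ne0$. The $(i,i')$ entry of $H_r$ is

$$e^{s_rx/2}E_{ii'}+e^{-s_rx/2}E_{i'i}.$$

For $r=1,2$, these two linear forms have determinant $e^{-x/2}-e^{x/2}\ne0$. Thus the curves with scalar blocks $Z_b$, which lie in $\Phi_P$, generate every vector described in (i).

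Next, let $Q$ be block-diagonal and orthogonal, and let $z\in\mathbb R^n$ have zero block sums. In (1), hold the impact matrix at $CQ$ and move the log shifts to $\rho+tz$. The map $\Pi_P$ is constant along this curve. Its velocity is the vector in (iii) with $Z=Q\,\mathrm{diag}(z)Q'$.

The spaces described in (i) and (iii) are thus contained in $\mathcal T$ and $\mathcal K$. Together they span the whole space, so both inclusions are equalities.

Finally, the inner product of $(0,s_1Z,s_2Z)$ with $(\dot B,H_1,H_2)$ is $\frac12\tau(1-\tau)\mathrm{tr}\,Z(H_2-H_1)$. This vanishes on $\mathcal T$ when $Z\in\mathcal Z$, and a dimension count gives (ii). ∎

## Appendix B. Proofs

**Proof of Theorem 1.** By (8), a minimizer has $\tilde B=B$. Write $\tilde\Omega_r=\tilde G\,\mathrm{diag}(e^{s_r\gamma_i})\tilde G'$, where $\gamma_1\ge\dots\ge\gamma_n$ are constant within blocks. Allowing equality across blocks covers the closure of $\Phi_P$. Define

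$$f(x)=\log\sum_r\tau_re^{s_rx}=\log\big(\tau+(1-\tau)e^x\big)-(1-\tau)x.$$

This function is strictly convex, with $f(0)=f'(0)=0$. With $A=\tilde G^{-1}G$, Eq. (8) becomes

$$2D=\sum_{i,i'}A_{ii'}^2\,e^{f(\rho_{i'}-\gamma_i)}-\log(\det A)^2-n.$$

Consider the problem of minimizing $\sum_if(\rho_{\pi(i)}-\gamma_i)$ over permutations $\pi$. By convexity, exchanging an inverted pair does not raise the cost, so the identity is optimal. A permutation that does not preserve blocks has an inverted pair in which both the $\gamma$'s and the $\rho$'s come from different blocks. If the $\gamma$'s differ across blocks, exchanging that pair strictly lowers the cost.

We rescale $A$ by the dual variables of this problem, a device familiar from numerical linear algebra (Olschowka and Neumaier, 1996). Linear programming duality gives $\mu,\nu\in\mathbb R^n$ with $\mu_i+\nu_{i'}\le f(\rho_{i'}-\gamma_i)$, and equality for $i=i'$. Put $X=\mathrm{diag}(e^{\mu_i/2})\,A\,\mathrm{diag}(e^{\nu_i/2})$. Then

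$$2D\ \ge\ \big[\mathrm{tr}XX'-\log\det XX'-n\big]+\sum_if(\rho_i-\gamma_i)\ \ge\ \sum_if(\rho_i-\gamma_i).$$

In each block, the last sum has a unique minimizer $\gamma_b^*=\log\lambda_b^*$, whose first-order condition is (4). It lies in the range of the block's $\rho_i$, so the $\gamma_b^*$ are strictly ordered. Write $f_i=f(\rho_i-\gamma_b^*)$ for $i\in b$. The lower bound $\sum_if_i$ is attained at $\gamma=\gamma^*$ and $A=\mathrm{diag}(e^{-f_i/2})$.

Conversely, at any minimizer, $\gamma=\gamma^*$, the matrix $X$ is orthogonal, and $X$ vanishes wherever the dual constraint is slack. The matrix $(X_{ii'}^2)$ is doubly stochastic. By Birkhoff's theorem, it is a mixture of permutation matrices supported on the tight constraints. These permutations are optimal and hence preserve blocks, so $X$ is block diagonal.

For $i,i'$ in one block, $\mu_{i'}+\nu_i\le f_i=\mu_i+\nu_i$. Thus $\mu$ is constant on blocks, and $\tilde G=G\,\mathrm{diag}(e^{f_i/2})X'$. The resulting reduced form does not depend on $X$, which proves uniqueness.

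Taking $X=I$ and using (7) gives $\delta_i^2=e^{f_i}\omega(\gamma_b^*)/\omega(\rho_i)$, which is (5). Under the geometric normalization $\omega$ is constant. Then $\log\delta_i=f_i/2\ge0$, and these terms sum to $D(\phi^*)$. ∎

**Proof of Theorem 2.** *Part (a).* By compactness, it suffices to bound each one-sided error along an arbitrary convergent (sub)sequence $\theta_T\in\Theta$. Write $\phi_T=\phi(\theta_T)$ and $\eta_T=\eta(\theta_T)$.

There are $n-1$ true gaps $\rho_i-\rho_{i+1}$, so some $a\in[a_T,2a_T]$ is at distance at least $a_T/(2n)$ from all of them. The ordered shifts are locally Lipschitz in $\phi$ by Weyl's inequality, so the gaps are estimated with error $O_p(T^{-1/2})$. With probability tending to one, Step 2 therefore includes the nonrandom pattern $P_T$ obtained by applying this $a$ to the true gaps. It suffices to study the interval for $P_T$.

Apply Lemma 2 to $\theta_T$, $P_T$ and $a_T$, and put $g_T(\phi)=\psi(B)'\tilde C(\phi)e_j$. Choose $h_T\to\infty$ with $h_T=o(T^{1/4}a_T)$. The ball $\|\phi-\phi_T\|\le h_T/\sqrt T$ has posterior probability $1-o_p(1)$. Uniformly on it,

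$$\tilde C(\phi)=C_T+o(T^{-1/4}),\qquad g_T(\phi)=\eta_T+v_T'(\phi-\phi_T)+o(T^{-1/2}), \tag{11}$$

where $v_T=\nabla g_T(\phi_T)$. Hence, for large $T$, $(B,\tilde C(\phi))\in\mathcal A$ and $\ell_{P_T}\le g_T\le u_{P_T}$ on the ball.

We next bound $\|v_T\|$ from below. Let $q=C_T'\psi(B_T)$ and $E=qe_j'+e_jq'-q_je_je_j'$. This matrix is symmetric and $Ee_j=q$. Move the impact matrix along $C_T(I+tE)$, holding $B$ and $\Lambda$ fixed. By the last statement of Lemma 2, $\tilde C$ equals this matrix for small $t$, so $g_T$ has derivative $\|q\|^2\ge c$. The velocity of $\phi$ is bounded, and hence $\|v_T\|\ge c$.

By Lemma 1(i),

$$Z_T=\frac{\sqrt T\,v_T'(\hat\phi-\phi_T)}{(v_T'J^{-1}v_T)^{1/2}}\Rightarrow N(0,1).$$

By (11) and Lemma 1(iii), the posterior probability of $\{g_T<\eta_T\}$ is $F(-Z_T)+o_p(1)$. If the upper endpoint is below $\eta_T$, this probability is at least $1-\alpha/2-o_p(1)$. Since $F(-Z_T)$ is asymptotically uniform, that event has limiting probability at most $\alpha/2$. The lower endpoint is treated symmetrically.

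*Part (b).* Let $\theta_0$ be the extremal tie, with pattern $P$ and $j\in b$. Choose $\Delta_T$ with $a_T\ll\Delta_T\ll T^{-1/4}$. Obtain $\theta_T$ from $\theta_0$ by adding $\Delta_T$ to $\rho_i$ for $i\in b$ with $i<j$, and subtracting it for $i\in b$ with $i>j$. Then $\theta_T\in\Theta$ for large $T$, and $\eta(\theta_T)=\eta_0$. With probability tending to one, Step 2 returns only the true pattern $P'$ of $\theta_T$, in which $\{j\}$ is a block.

Apply Lemma 2 to $\theta_T$, $P'$ and $\Delta_T$. Fix $i\in b\setminus\{j\}$ and put $g(\phi)=\psi(B)'\tilde C(\phi)e_i$, so that $g(\phi_T)=0$. Let $\bar u$ refer to the original block $b$. It is Lipschitz near $\phi(\theta_0)$, and $\bar u(\phi_T)=\eta_0$. Since $S_b$ is the sum of the corresponding matrices for the sub-blocks of $b$,

$$u_{P'}^2\le\bar u^2-g^2$$

whenever (2) is nonempty.

Rotate columns $i$ and $j$ of $C_0$ by an angle $t$, holding the other parts of $\theta_T$ fixed. The velocity of $\phi$ is $O(\Delta_T)$. By the last statement of Lemma 2, $|g|=\eta_0|\sin t|$ for small $t$. Hence $\|\nabla g(\phi_T)\|\ge c/\Delta_T$.

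Choose $h_T\to\infty$ so slowly that $h_T^2=o(\sqrt T\Delta_T)$ and $h_T^3\sqrt T\Delta_T^2\to0$. On the ball of radius $h_T/\sqrt T$ around $\phi_T$, the matrix $\tilde C$ tends to $C_0$, so (2) is nonempty. On the same ball, $\sqrt T\Delta_T\,g$ differs by $o(1)$ from a linear form in $\sqrt T(\phi-\phi_T)$ of norm at least $c$.

By Lemma 1(iii), we therefore have $|g|\ge1/(h_T\sqrt T\Delta_T)$ with posterior probability $1-o_p(1)$. On that event, for large $T$,

$$u_{P'}^2\le\eta_0^2+\frac{Kh_T}{\sqrt T}-\frac1{h_T^2T\Delta_T^2}<\eta_0^2.$$

The upper endpoint of $CI_T$ is thus below $\eta(\theta_T)$ with probability tending to one. ∎

**Proof of Theorem 3.** The estimated gaps are $O_p(T^{-1/2})$ within the blocks of $P$ and have positive limits across them. This gives the first claim.

Let $\xi$ be the coordinates of $\Pi_P(\phi)$ in a chart of $\Phi_P$. Let $\zeta$ be the $\mathcal K$-component of $\phi-\Pi_P(\phi)$ in the decomposition $\mathcal T\oplus\mathcal K$. Then $(\xi,\zeta)$ are local coordinates in which $\Phi_P=\{\zeta=0\}$. Their coordinate directions at $\phi_0$ are $\mathcal T$ and $\mathcal K$.

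By Lemma 1(iii), the law of $\Pi_P(\phi)$ is approximated in total variation by the $\xi$-marginal of a normal law with precision $TJ$. The tied posterior is approximated by the same normal law conditioned on $\zeta=0$.

If $J_{\xi\zeta}=0$, the two approximations coincide. Otherwise their rescaled covariance matrices, $(J^{-1})_{\xi\xi}$ and $(J_{\xi\xi})^{-1}$, differ. Their distance is then bounded away from zero, whatever their means. Finally, $J_{\xi\zeta}=0$ is equivalent to $\mathcal K=\mathcal T^\perp$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 4.** Put $\phi_0=\phi(\theta_0)$. For $\phi$ near $\phi_0$, the matrix $\tilde C(\phi)$ of Lemma 2 is close to $C_0$, so $\tilde C_b'\psi$ is close to $\eta_0e_j$. A rotation of block $b$ close to the identity aligns this vector with $e_j$ and keeps the matrix admissible. Hence $u_P=\bar u$ near $\phi_0$, and this function is smooth.

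Let $d$ be the gradient of $\bar u$ at $\phi_0$ in the inner product $J$. Write $d=d_0+d_\perp$ with $d_0\in\mathcal T$ and $d_\perp\in\mathcal T^\perp$. Define $\sigma=\|d\|_J$ and $\sigma_0=\|d_0\|_J$. Multiplying both covariance matrices by a common factor preserves $\Phi_P$ and changes $\bar u$ at first order, so $\sigma_0>0$.

Take the curve (10) with $\dot B=0$, $E=0$ and $Z\in\mathcal Z$. Along it, $S_b=G_b\,\omega(R_b+tZ_b)\,G_b'$. Hence $\dot S_b=\kappa\,C_bZ_bC_b'$, and the derivative of $\bar u$ is $\kappa\eta_0Z_{jj}/2$. By Lemma 3(ii), $d_\perp$ corresponds to the matrix $Z^*$ whose only nonzero block is

$$Z_b^*=\frac{\kappa\eta_0}{\tau(1-\tau)}\Big(e_je_j'-\frac1mI_m\Big).$$

Its squared length is the second term in (6).

*Parts (a) and (c).* By Lemma 1(iii) and the delta method, the $p$-quantile of $u_P$ under the unconstrained posterior is

$$\eta_0+\langle d,\hat\phi-\phi_0\rangle_J+z_p\sigma/\sqrt T+o_p(T^{-1/2}).$$

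Conditioning the normal approximation on the tie projects its mean orthogonally onto $\mathcal T$. The tied posterior therefore gives the same expression with $(d_0,\sigma_0)$ in place of $(d,\sigma)$. Since $\sqrt T\langle v,\hat\phi-\phi_0\rangle_J\Rightarrow N(0,\|v\|_J^2)$ for every $v$, part (a) follows. Part (c) follows as well, because only $P$ is selected (Theorem 3) and the endpoint is uniformly valid (Theorem 2).

*Part (b).* The vector $d$ is the velocity of a curve (10) in which $Z$ is $Z^*$ plus a matrix with scalar blocks. This $Z$ is diagonal, so the curve is generated by

$$\theta(t)=\Big(B_0+t\dot B,\ \ G(I+tE)\,\omega(R+tZ)^{1/2},\ \ e^{R+tZ}\Big).$$

Within block $b$, the shift of shock $j$ moves below the others if $\kappa<0$, and above them if $\kappa>0$. By the assumed position of $j$, the ranking is respected, and $\theta(t)\in\Theta$ for small $t\ge0$. The responses to the other shocks of the block are $O(t)$. Therefore

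$$\eta(\theta(t))=\bar u\big(\phi(\theta(t))\big)+O(t^2)=\eta_0+t\sigma^2+O(t^2).$$

Fix $x'>x$ and set $t_T=x'/(\sigma^2\sqrt T)$. For large $T$, we have $\eta(\theta(t_T))>\eta_0+x/\sqrt T$. The test that rejects when $U_T\le\eta_0+x/\sqrt T$ thus has asymptotic level at most $1-p$ under $\theta(t_T)$.

In a locally asymptotically normal model, such a test has asymptotic power at most $F(s-z_p)$ against a local parameter at $J$-distance $s$. This is the asymptotic Neyman–Pearson bound (van der Vaart, 1998, Chapter 15). Here $\theta_0$ is at distance $s=x'/\sigma$. Letting $x'\downarrow x$ proves (b). ∎

**Proof of Corollary 1.** *Part (a).* Suppose that the limit inferior is at least some $p'\in(0,1)$. The upper endpoint of $I_T$ then satisfies the hypothesis of Theorem 4(b) with $p'$. Together with Theorem 4(a), this gives

$$F(x/\sigma_0-z_p)\le F(x/\sigma-z_{p'})\qquad\text{for all }x>0.$$

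Since $\sigma>\sigma_0$, the inequality fails for large $x$.

*Part (b).* We first show that $P$ is selected with probability tending to one under $\theta_0$. Divide all marginal likelihoods by $e^{L_T(\hat\phi)}$. Put $N_P=\sum_bm_b(m_b-1)/2$. By Lemma 3, $\Phi_P$ has dimension $d_P=\dim B+n^2-N_P+k$.

Suppose $\|\phi(\theta)-\phi_0\|\le\epsilon$, with $\epsilon$ small. Then $B$ and $\Lambda$ are within $O(\epsilon)$ of $B_0$ and $\Lambda_0$. By Lemma 2, $C$ is within $O(\epsilon)$ of the set of block-orthogonal transformations of $C_0$, a compact manifold of dimension $N_P$. The unrestricted prior mass of these points is therefore $O(\epsilon^{d_P+n-k})$. By Lemma 1(i) and (ii), the unrestricted marginal likelihood is $O_p(T^{-(d_P+n-k)/2})$.

Integrating over a $T^{-1/2}$-ball in $\Phi_P$ shows that the marginal likelihood of $P$ is at least $T^{-d_P/2}e^{-O_p(1)}$. As $k<n$, the Bayes factor of $P$ diverges.

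A pattern imposing an equality that is false at $\phi_0$ has marginal likelihood at most $e^{-cT}$, by Lemma 1(ii). A small fixed neighbourhood of $\phi_0$ contributes at least $e^{-cT/2}$ to the unrestricted marginal likelihood, with probability tending to one. All such patterns are therefore rejected, and $P$ is the most restricted of those that remain. This proves the claim for the equal-tailed interval.

Now let $[L,U]$ be the shortest robust credible region, and write $q_p$ for quantiles under the tied posterior. The equal-tailed interval is itself a robust credible region, so

$$U-L\le q_{1-\alpha/2}(u_P)-q_{\alpha/2}(\ell_P).$$

Also $L\le q_{\alpha'}(\ell_P)$ for any fixed $\alpha'\in(\alpha,1)$. By Lemma 1(iii) and the Lipschitz condition, $q_{\alpha'}(\ell_P)-q_{\alpha/2}(\ell_P)\le K/\sqrt T$ with probability tending to one. Hence

$$U\le q_{1-\alpha/2}(u_P)+K/\sqrt T.$$

By the quantile expansion in the proof of Theorem 4, the right-hand side is at most $q_p(u_P)$ with probability tending to one, provided $(z_p-z_{1-\alpha/2})\sigma_0>K$. Part (a) applies with such a $p$. ∎
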